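# When Are Unknown Margins Free? Gaussian Equivalence for High-dimensional Semi-parametric Graphical Models with Auxiliary Studies

Claude

*Autonomous unpublished manuscript*

Transfer learning methods for Gaussian graphical models have been carried over to the nonparanormal model one at a time. We determine when all of them carry over at once. We construct a randomized map that turns the ranks of $n$ nonparanormal observations into a matrix whose law is close in total variation to that of a standardized Gaussian sample of size $(1-o(1))n$. For well-conditioned correlation matrices, the map needs only a pilot estimate whose squared Frobenius error is $o(n)$, up to logarithmic factors. The dimension $p$ otherwise enters only through $\log p$. For one study with graph degree $s$, unknown margins therefore cost a vanishing fraction of the sample in every bounded decision problem when $ps\ll n^2$. Auxiliary studies extend this to any polynomial dimension, provided that their divergence $h$ from the target is below $\sqrt{n/p}$ and their samples are large enough. Both the Frobenius threshold and the similarity threshold are sharp up to logarithms when $p\gtrsim n^3\log p$. Above them, no procedure can produce a Gaussian sample of even a fixed fraction of the original size.

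## 1 Introduction

Graphical models for brain connectivity are usually fitted to data that are scarce at each site and visibly non-Gaussian. Transfer learning addresses the first difficulty. Li, Cai and Li (2023) developed estimation, aggregation and multiple testing for a target Gaussian graph with auxiliary studies; see also Zhao, Ma and Kolar (2024). The nonparanormal model of Liu, Lafferty and Wasserman (2009) addresses the second. In that model Liu et al. (2012) and Xue and Zou (2012) obtained Gaussian estimation rates from ranks, and Barber and Kolar (2018) obtained confidence intervals.

He, Li, Hu and Liu (2021) joined the two lines in the Trans-Copula-CLIME estimator. They recommend it whenever similar auxiliary data are plentiful and normality is in doubt. Their theory bounds one loss for one estimator, and leaves the aggregation step open. Behind their recommendation lies a broader question: *can everything that is possible with Gaussian target and auxiliary data also be done when the margins are unknown, and how similar must the studies be?*

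The closest answers known to us concern fixed dimension or a single statistic. For fixed $p$, Klaassen and Wellner (1997) and Hoff, Niu and Wellner (2014) showed that ranks carry the local information of a Gaussian model with unknown variances. In high dimensions, Zhao (2026) proved that the normal-score correlation matrix is within $O_P((\log p+\log\log n)/n)$ of the latent sample correlation matrix in maximum norm. Karamikabir and Arashi (2026) gave an operator norm approximation for $p=O(n)$. These norm bounds do not compare the distributions of arbitrary procedures.

In this article we compare the experiments themselves, allowing $p\gg n$. We use the auxiliary studies to *Gaussianize the target*: a pilot estimate is used to impute the latent data from the ranks, the imputed sample is rotated at random, and a few rows are deleted. Theorem 4.1 bounds the total variation error by a power of

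$$\frac{1+\|\Sigma-\Sigma_0\|_F^2}{n},$$

up to logarithms, where $\Sigma_0$ is the pilot. Sampling directly from $N(0,\Sigma_0)$ would require $\|\Sigma-\Sigma_0\|_F^2\ll 1/n$, so the tolerated squared error is larger by a factor of nearly $n^2$. Theorem 4.2 shows that the estimation rate of He et al. (2021) governs the equivalence of the whole multi-study experiment. Theorem 4.3 gives the matching impossibility result.

Section 2 fixes the models, Section 3 describes the procedure, Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

For a data matrix $z$, let $z_j$ be its $j$-th column. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_1$ for the largest column $\ell_1$ norm. The trace inner product is $\langle\cdot,\cdot\rangle$ and the entrywise product is $\circ$. Total variation distance and relative entropy are denoted by TV and KL.

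Put $L=\log(np)$ and $\mathbb H=\{x\in\mathbb R^n:\sum_i x_i=0\}$. Let $\mathcal C_\kappa$ be the set of $p\times p$ correlation matrices with eigenvalues in $[1/\kappa,\kappa]$. Constants $c,C$ may change between lines and depend only on quantities declared fixed.

### 2.1 Gaussian copula distribution

We write $X\sim\mathrm{NPN}(g,\Sigma)$ if $X=(g_1(Z_1),\dots,g_p(Z_p))$, where $Z\sim N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and the $g_j$ are strictly increasing. The graph is the support of $\Omega=\Sigma^{-1}$. Affine $g_j$ give the *Gaussian model*, with unknown means and variances.

To *standardize* a matrix is to center its columns and scale them to unit length. Let $\mathbb S_{m,\Sigma}$ be the law of a standardized $m\times p$ sample from $N(0,\Sigma)$. For a covariance matrix $\Sigma'$, let $P_{\Sigma'}$ be the law on $\mathbb H^p$ of a column-centered sample of size $n$. In an orthonormal basis of $\mathbb H$, it has $n-1$ independent $N(0,\Sigma')$ rows.

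### 2.2 Transfer learning

The target has $n_0=n$ observations and correlation matrix $\Sigma^{(0)}=\Sigma$. Auxiliary study $k\in\{1,\dots,K\}$ has $n_k$ observations and correlation matrix $\Sigma^{(k)}$. Put $n_{\mathcal A}=\sum_{k\ge1}n_k$. Following Li, Cai and Li (2023), define

$$\Delta^{(k)}=\Omega\Sigma^{(k)}-I_p,\qquad \mathcal D(\Sigma,\Sigma^{(k)})=\|\Delta^{(k)}\|_1+\|\Delta^{(k)\top}\|_1 .$$

## 3 Methodology

### 3.1 Rank cells

Ranks determine a latent column up to an error lying in an ellipsoid of small trace.

**Proposition 3.1.** *Let $n\ge CL^6$, and let $T\in\mathbb H$ be the centered decreasing order statistics of $n$ independent standard normal variables. There are a unit vector $a\in\mathbb H$ and a positive definite operator $B$ on $\mathbb H\cap a^\perp$, with $\operatorname{tr}B\le CL^6$, such that with probability at least $1-(np)^{-3}$,*

$$\sqrt n/2\le\langle T,a\rangle\le2\sqrt n,\qquad T^\top B^{-1}T\le1 .$$

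Here $B$ and $B^{-1}$ are extended by zero to $\mathbb R^n$. The proof constructs $a$ and $B$ explicitly. Define the convex body

$$\mathcal K=\Big\{x\in\mathbb H:\ x_1\ge\dots\ge x_n,\ \ \frac{\sqrt n}{6\kappa^2}\le\langle x,a\rangle\le6\sqrt n,\ \ x^\top B^{-1}x\le9\Big\}.$$

Let $\Pi_x$ be the permutation matrix that sorts $x$ decreasingly. The ranks of a sample are the list $R=(\Pi_1,\dots,\Pi_p)$ of these matrices for its columns. Their *cell* is

$$\mathcal K_R=\{z\in\mathbb H^p:\Pi_jz_j\in\mathcal K\text{ for all }j\}.$$

### 3.2 The Gaussianization algorithm

The inputs are the ranks $R$, a pilot $\Sigma_0\in\mathcal C_\kappa$ with inverse $\Omega_0$, and an integer $m<n$.

**Step 1.** Draw $\widetilde Z$ from the density on $\mathcal K_R$

$$q_R(z)\propto\exp\Big\{-\tfrac12\operatorname{tr}(z\Omega_0z^\top)-2\kappa^2\sum_{j}\big(\|z_j\|-2\sqrt n\big)_+^2\Big\}.$$

**Step 2.** Draw an independent Haar rotation $O\in SO(\mathbb H)$ and form $O^\top\widetilde Z$.

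**Step 3.** Keep the first $m$ rows and standardize them.

**Remark 3.1.** Imputing Gaussian data under rank constraints is due to Hoff (2007). Random rotations are used in reductions between statistical problems by Brennan and Bresler (2019). Since $q_R$ is log-concave, the samplers of Lovász and Vempala (2007) apply to Step 1.

Any estimator $\widehat\Omega$ computed from independent data, such as Trans-Copula-CLIME, supplies a pilot. Project it onto the symmetric matrices with spectrum in $[1/\kappa,\kappa]$, invert, and project onto $\mathcal C_\kappa$. The resulting Frobenius error is at most $\kappa^2\|\widehat\Omega-\Omega\|_F$.

## 4 Theoretical results

**Assumption A.** All observations are independent. Those of study $k$ follow $\mathrm{NPN}(g^{(k)},\Sigma^{(k)})$, with arbitrary study-specific transformations.

**Assumption B.** Every $\Sigma^{(k)}$ belongs to $\mathcal C_\kappa$, where $\kappa$ is fixed and known.

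The main theorem concerns one study and a deterministic pilot. It requires no sparsity.

**Theorem 4.1 (Gaussianization).** *Suppose that Assumptions A and B hold. Let $\Sigma_0\in\mathcal C_\kappa$, $0<\eta\le1/2$ and $3\le m\le(1-\eta)n$. The law $\mathbb Q$ of the output of Steps 1–3 satisfies*

$$\mathrm{TV}(\mathbb Q,\mathbb S_{m,\Sigma})\le C\left\{\frac{L^{22}\,(1+\|\Sigma-\Sigma_0\|_F^2)}{\eta^2n}\right\}^{1/3}.$$

When $n$ is too small for Proposition 3.1, the bound is trivial and the output may be arbitrary.

The proof first couples the imputed data with a Gaussian sample at squared distance about $1+\|\Sigma-\Sigma_0\|_F^2$, which may be nearly $n$. The displacement points in directions determined by the ranks, and the rotation hides those directions. Deleting rows then removes the fine-scale discrepancy that remains.

For transfer learning, fix $K$ and $M$. Let $\mathbb G(s,h)$ consist of the tuples $(\Sigma^{(0)},\dots,\Sigma^{(K)})\in\mathcal C_\kappa^{K+1}$ such that each column of $\Omega$ has at most $s$ nonzero entries, $\|\Omega\|_1\le M$, and $\max_k\mathcal D(\Sigma,\Sigma^{(k)})\le h$. Put

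$$r=\frac{s}{n_{\mathcal A}}+\min\Big(h^2,\frac h{\sqrt n}\Big).$$

Up to logarithms, this is the estimation rate in Theorem 4.1 of He et al. (2021).

**Theorem 4.2 (Equivalence of the transfer experiments).** *Suppose that Assumption A holds and that $n_k\ge n$ for all $k$. Let $L_*=\log(p\max_kn_k)$, $0<\eta\le1/6$ and $m_k=\lfloor(1-3\eta)n_k\rfloor$. There is a randomized function of the within-study ranks whose law $\mathbb Q$ satisfies, uniformly over $\mathbb G(s,h)$ and all margins,*

$$\mathrm{TV}\Big(\mathbb Q,\ \bigotimes_{k=0}^K\mathbb S_{m_k,\Sigma^{(k)}}\Big)\le\epsilon_n:=\frac C\eta\left\{\frac{L_*^{23}(1+pr)}{n}\right\}^{1/3}.$$

*For a single study ($K=0$), the same holds with $r=s/n$ and without the bound on $\|\Omega\|_1$.*

**Corollary 4.1.** *Consider any decision problem on $\mathbb G(s,h)$ with loss in $[0,1]$. Let $\mathcal R_{\rm G}$ and $\mathcal R_{\rm NPN}$ be its minimax risks in the Gaussian and nonparanormal models. Under the conditions of Theorem 4.2,*

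$$\mathcal R_{\rm G}(n_0,\dots,n_K)\le\mathcal R_{\rm NPN}(n_0,\dots,n_K)\le\mathcal R_{\rm G}(m_0,\dots,m_K)+\epsilon_n .$$

If $L_*^{23}(1+pr)=o(n)$, we can let $\eta$ and $\epsilon_n$ both tend to zero. Any procedure applied to the output then has asymptotically the same distribution as on standardized Gaussian data. This covers cross-validation, aggregation, simultaneous intervals and false discovery proportions, with no separate analysis of each. For one study with $p$ polynomial in $n$, the condition is $ps\,L^{23}=o(n^2)$.

The next theorem shows that the accuracy required of the pilot cannot be relaxed. It applies to all procedures, whether or not they are based on ranks.

**Theorem 4.3 (Impossibility).** *Fix $c_0\in(0,1]$. Let $n\to\infty$ with $p\ge3n^3L$, $L\le n^{1/3}$ and $c_0n\le m\le n$. There is a finite set $\mathcal F\subset\mathcal C_2$, each member of which has at most $L+1$ nonzero entries per column of $\Omega$ and satisfies*

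$$\|\Omega\|_1\le2,\qquad\|\Sigma-I_p\|_F^2\le CnL,\qquad\mathcal D(\Sigma,I_p)\le CL^{3/2}\sqrt{n/p},$$

*such that*

$$\inf_{\mathsf K}\ \sup_{\Sigma\in\mathcal F,\ g}\ \mathrm{TV}\big(\mathsf K\,\mathrm{NPN}(g,\Sigma)^{\otimes n},\ \mathbb S_{m,\Sigma}\big)\to1 .$$

*The infimum is over all Markov kernels. The conclusion persists if the kernel also receives arbitrarily large auxiliary samples with $\Sigma^{(k)}=I_p$.*

Together, the theorems locate a threshold. Suppose that $p$ and $n_{\mathcal A}$ are polynomial in $n$, with $p\ge3n^3L$, $n_{\mathcal A}\ge ps$, $s\ge L+1$ and $\kappa,M\ge2$.

* If $h\le L^{-12}\sqrt{n/p}$, all studies can be Gaussianized at the cost of a vanishing fraction of their observations.
* If $h\ge CL^{3/2}\sqrt{n/p}$, no fixed fraction of the target can be Gaussianized.

In these dimensions, a target known only to be $s$-sparse cannot be Gaussianized on its own. The equivalence is created by the auxiliary studies.

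## 5 Conclusion

Once the latent correlation matrix is known to squared Frobenius error below $n$, the nonparanormal model is as informative as the Gaussian model, apart from a vanishing fraction of the sample. Transfer learning supplies this accuracy in dimensions where one study cannot.

Three limitations remain. The logarithmic powers are not optimized, so the bounds are not numerical guidance for moderate samples. Sharpness is proved only for $p\gtrsim n^3L$. For a single sparse study, we do not settle the range between $p=n^2$ and $p=n^3$.

## Appendix: Proofs of main theorems

### A.1 Some useful lemmas

Put $\mathsf A=aa^\top+B$ and $\mathsf A(x)=\Pi_x^\top\mathsf A\Pi_x$. Fix $\tau=CL^6$ with $\tau\ge\max(L,\operatorname{tr}\mathsf A)$. Given ranks $R$, write $\mathsf A_j=\Pi_j^\top\mathsf A\Pi_j$ and define dual norms on $\mathbb H^p$ by

$$|x|_R^2=\sum_jx_j^\top\mathsf A_jx_j,\qquad|x|_{R,*}^2=\sum_jx_j^\top\mathsf A_j^{-1}x_j .$$

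We use the following standard facts, for which see Bakry, Gentil and Ledoux (2014). Strong log-concavity implies a logarithmic Sobolev inequality (LSI). The LSI tensorizes and is stable under bounded perturbations of the log-density. It implies Talagrand's quadratic transport inequality (Otto and Villani, 2000).

**Lemma A.1 (Transport within a cell).** *Let $\Omega'$ have spectrum in a fixed compact subset of $(0,\infty)$, let $W$ be convex, and let $\mu$ have density proportional to $\exp\{-\frac12\operatorname{tr}(z\Omega'z^\top)-\sum_jW(z_j)\}$ on $\mathcal K_R$. For every probability measure $\nu=f\mu$ with Lipschitz $\log f$,*

$$\mathrm{KL}(\nu\|\mu)\le C\int|\nabla\log f|_R^2\,d\nu .$$

*Moreover, $\nu$ and $\mu$ have a coupling $(Z,Z')$ with $\mathbb E|Z-Z'|_{R,*}^2\le C\,\mathrm{KL}(\nu\|\mu)$.*

Fix constants $c_1\le 1\le C_1$. Call unit vectors $e_1,\dots,e_p\in\mathbb H$ *regular* if every subfamily of at most $c_1n/L$ vectors has Gram eigenvalues in $[1/C_1,C_1]$. In the next two lemmas such a family is fixed, $O$ is Haar on $SO(\mathbb H)$, and

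$$\bar{\mathsf A}_j=O^\top\mathsf A(Oe_j)O,\qquad\Lambda_J=\Big\|\sum_{j\in J}\bar{\mathsf A}_j\Big\| .$$

**Lemma A.2 (Rotated cells).** *Let $|J|\le c_1n/L$.*

*(a) $\mathbb E\exp\{\Lambda_J/(C\tau L^4)\}\le2$.*

*(b) For fixed unit vectors $u_j\perp e_j$ in $\mathbb H$, there is a function $\zeta$ of $O$ with $\mathbb Ee^{\zeta^2}\le2$ and*

$$\sum_{j\in J}u_j^\top\bar{\mathsf A}_ju_j\le\frac Cn\big(\tau|J|+\Lambda_J\zeta^2\big).$$

**Lemma A.3 (Rotation hides a displacement).** *Let $v\in\mathbb H^p$ and $b\in[0,1]^p$ be random, with arbitrary dependence on $O$. Suppose that almost surely $\sum_jb_j^2\le\beta$, and that for all $j$ and all $x\perp e_j$,*

$$|\langle v_j,x\rangle|\le Cb_j(x^\top\bar{\mathsf A}_jx)^{1/2},\qquad|\langle v_j,e_j\rangle|\le Cb_j\tau/\sqrt n. \tag{A.1}$$

*Let $\beta,\gamma\ge1$ and suppose that $\delta:=L^{16}\gamma^2\beta/n\le c$. If $v'$ is an independent copy of $v$, then $\mathbb Ee^{\gamma\langle v,v'\rangle}\le e^{C\delta}$.*

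Let $\mathsf T_\theta$ be the Ornstein–Uhlenbeck operator of $P_{\Sigma'}$. Its kernel sends $x$ to $e^{-\theta}x+(1-e^{-2\theta})^{1/2}G'$, where $G'\sim P_{\Sigma'}$.

**Lemma A.4 (Deleting rows).** *Let $f\in L^2(P_{\Sigma'})$ be invariant under $SO(\mathbb H)$. Let $\mathsf Ef$ be its conditional expectation given the projections of all columns onto one subspace of $\mathbb H$, of dimension at least $2$ and codimension at least $\eta n$. Then*

$$\|\mathsf Ef\|_{L^2}^2\le\|\mathsf T_{\eta/10}f\|_{L^2}^2+e^{-\eta n/5}\|f\|_{L^2}^2 .$$

### A.2 Proof of Theorem 4.1

Put $\varrho=1+\|\Sigma-\Sigma_0\|_F^2$ and $\varepsilon=\{L^{22}\varrho/(\eta^2n)\}^{1/3}$. We may assume that $\varepsilon$ is below a small constant.

**(i) Choice of latent scales.** The matrix $\Gamma=\Omega_0\circ\Sigma$ satisfies $\Gamma\succeq I/\kappa$ by Schur's product theorem. Its absolute row sums are at most $\kappa^2$ by Cauchy–Schwarz. Let $d\in(0,\infty)^p$ minimize the $(1/\kappa)$-strongly convex function

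$$\tfrac12d^\top\Gamma d-\sum_j\log d_j+2\kappa^2\sum_j(d_j-2)_+^2 .$$

With $\chi(t)=4\kappa^2(1-2/t)_+$, stationarity reads

$$(\Gamma d)_j+d_j\chi(d_j)=1/d_j. \tag{A.2}$$

If $d_*=\max_jd_j>2$, then $4\kappa^2(d_*-2)\le\frac12+\kappa^2d_*$. Hence $d_*\le3$. If $d_j\le2$, then (A.2) gives $1/d_j\le3\kappa^2$. Thus every $d_j$ lies in $[1/(3\kappa^2),3]$.

The gradient of the objective at $1_p$ is the diagonal of $\Omega_0(\Sigma-\Sigma_0)$. Strong convexity therefore gives $\|d-1_p\|^2\le C\varrho$. Set

$$\Sigma_1=\operatorname{diag}(d)\,\Sigma\operatorname{diag}(d),\quad\Omega_1=\Sigma_1^{-1},\quad H=\Omega_0-\Omega_1,\quad P=P_{\Sigma_1}.$$

The spectrum of $\Sigma_1$ lies in $[c,C]$, and $\|H\|_F^2\le C\varrho$. The observed ranks have the same law as the ranks $R$ of $Z\sim P$.

**(ii) Coupling.** By Proposition 3.1, $Z\in\mathcal K_R$ except with probability $n^{-3}$. Let $\mu_R=P(\cdot\mid\mathcal K_R)$. The gradient $\xi$ of $\log(d\mu_R/dq_R)$ has columns

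$$\xi_j(z)=(zH)_j+\chi(\|z_j\|/\sqrt n)\,z_j ,$$

and is $C$-Lipschitz in Frobenius norm.

By (A.2), $(H\Sigma_1)_{jj}=-d_j^2\chi(d_j)$. Gaussian regression on $Z_j$ therefore gives

$$\xi_j(Z)=N_j+\{\chi(\|Z_j\|/\sqrt n)-\chi(d_j)\}Z_j .$$

Here $N_j$ is an isotropic Gaussian vector in $\mathbb H$, independent of $Z_j$, with coordinate variance at most $(H\Sigma_1H)_{jj}$. As $\mathsf A_j$ depends only on $Z_j$, we have $\sum_j\mathbb EN_j^\top\mathsf A_jN_j\le C\tau\varrho$.

The second term has mean squared length at most $C$, because $\chi$ is Lipschitz and $\|Z_j\|/d_j$ is a chi variable with $n-1$ degrees of freedom. When $d_j\le3/2$, this bound improves to $Ce^{-cn}$, since the term vanishes unless $\|Z_j\|>2\sqrt n$. At most $C\varrho$ indices have $d_j>3/2$. Hence $\mathbb E|\xi(Z)|_R^2\le C\tau\varrho$.

Apply Lemma A.1 with $(\nu,\mu)=(\mu_R,q_R)$ to couple $Z$ with $\widetilde Z$ on each cell. Put $\widetilde Z=Z$ outside the cells. This changes the law in Step 1 by at most $n^{-3}$ in total variation, and

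$$\mathbb E|\widetilde Z-Z|_{R,*}^2\le C\tau\varrho. \tag{A.3}$$

Now apply the LSI with $\mu_R$ and $q_R$ interchanged. Since $|\xi(\widetilde Z)-\xi(Z)|_R^2\le C\tau^2|\widetilde Z-Z|_{R,*}^2$, we get

$$\mathrm{KL}(\mathrm{law}(\widetilde Z)\,\|\,P)\le C\,\mathbb E|\xi(\widetilde Z)|_R^2\le C\tau^3\varrho. \tag{A.4}$$

**(iii) Matching the column lengths.** Let $U$ and $\widetilde U$ be $Z$ and $\widetilde Z$ with columns scaled to unit length. Put

$$b_j^2=\min\{1,(\widetilde Z_j-Z_j)^\top\mathsf A_j^{-1}(\widetilde Z_j-Z_j)\}.$$

On a cell, there is $t>0$ such that $\widetilde Z_j-tZ_j$ has $\mathsf A_j^{-1}$-norm at most $Cb_j$. If $b_j<1$, take $t=1$. Otherwise take the $t\le36\kappa^2$ that cancels the component along $\Pi_j^\top a$. Since $\|\widetilde Z_j\|\ge c\sqrt n$ on a cell,

$$|\langle\widetilde U_j-U_j,x\rangle|\le\frac{Cb_j}{\sqrt n}(x^\top\mathsf A_jx)^{1/2}\quad(x\perp U_j),\qquad\|\widetilde U_j-U_j\|^2\le\frac{C\tau b_j^2}n. \tag{A.5}$$

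These bounds are trivial outside the cells. Note also that $|\langle\widetilde U_j-U_j,U_j\rangle|=\frac12\|\widetilde U_j-U_j\|^2$.

Under $P$, the column lengths given the directions $U$ have density

$$\nu_U(l)\propto\prod_jl_j^{\,n-2}\exp\{-\tfrac12l^\top(\Omega_1\circ U^\top U)l\},\qquad l\in(0,\infty)^p .$$

This density is $c$-strongly log-concave for every $U$. Given $(Z,\widetilde Z)$, draw $l\sim\nu_U$, and put $Y=U\operatorname{diag}(l)$ and $\widetilde Y=\widetilde U\operatorname{diag}(l)$. Then $Y\sim P$.

The $j$-th partial derivative of $\log(\nu_U/\nu_{\widetilde U})$ at $l$ equals

$$\langle\widetilde U_j,((\widetilde Y-Y)\Omega_1)_j\rangle+\langle\widetilde U_j-U_j,(Y\Omega_1)_j\rangle .$$

Let $V=\max_j\{\|Y_j\|^2+\|(Y\Omega_1)_j\|^2\}$. Gaussian tail bounds give $\mathbb E(V-Cn)_+\le Cpe^{-n}$. By the LSI, (A.3) and (A.5),

$$\mathbb E\,\mathrm{KL}(\nu_U\|\nu_{\widetilde U})\le C\,\mathbb E\big[V\|\widetilde U-U\|_F^2\big]\le C\tau^2\varrho+Cp^2e^{-n}.$$

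The chain rule, convexity of KL and (A.4) now give

$$\mathrm{KL}(\mathrm{law}(\widetilde Y)\,\|\,P)\le C\tau^3\varrho. \tag{A.6}$$

**(iv) Rotation and deletion.** Let $O$ be an independent Haar rotation, and let $f$ be a rotation-invariant density of $O^\top\widetilde Y$ with respect to $P$. Put $\beta=L^6\varrho/\varepsilon$. Let $\mathcal G$ be the event that the columns of $U$ are regular and that

$$\max_jl_j\le6\sqrt n,\qquad\sum_jb_j^2\le\beta,\qquad f(\widetilde Y)\le e^{\eta n/10}.$$

For suitable $c_1,C_1$, regularity and the length bound fail with probability at most $Ce^{-cn}$. This follows from Gaussian singular value bounds and a union bound. The bound on $b$ fails with probability at most $C\varepsilon$, by (A.3).

Averaging over rotations does not increase KL from $P$. Hence (A.6) and Markov's inequality show that the last condition fails with probability at most $C\tau^3\varrho/(\eta n)$. Altogether, $\mathbb P(\mathcal G^c)\le C\varepsilon$.

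Put $y=O^\top Y$ and $v=O^\top(\widetilde Y-Y)1_{\mathcal G}$. The law of $y+v$ is within $C\varepsilon$ of that of $O^\top\widetilde Y$. Its density $f^\circ$ with respect to $P$ is rotation-invariant and at most $1+e^{\eta n/10}$.

The matrix $y$ has law $P$ and is independent of $O$. Condition on $y$ and let $e_j=y_j/\|y_j\|$. If this family is not regular, then $v=0$. Otherwise (A.5) shows that $(v,b1_{\mathcal G})$ satisfies (A.1).

For a standard Gaussian matrix $G$ independent of $v$, the $\chi^2$ divergence of $\sqrt\gamma\,v+G$ from $G$ is $\mathbb Ee^{\gamma\langle v,v'\rangle}-1$. The noise added by $\mathsf T_{\eta/10}$ contains an independent isotropic component of variance $c\eta$. Apply Lemma A.3 with $\gamma=C/\eta$, so that $\delta\le C\varepsilon^2$. Data processing and averaging over $y$ yield

$$\|\mathsf T_{\eta/10}(f^\circ-1)\|_{L^2}^2\le C\varepsilon^2 .$$

Keeping $m$ rows and centering them is an orthogonal projection of $\mathbb H$ with codimension $n-m\ge\eta n$. Lemma A.4 gives

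$$\|\mathsf E(f^\circ-1)\|_{L^2}^2\le C\varepsilon^2+2e^{-\eta n/10}\le C\varepsilon^2 .$$

So the projections of $O^\top\widetilde Y$ and of $Y$ are within $C\varepsilon$ in total variation. Standardization removes positive column scales. It turns the first projection into the output of the algorithm, and the second into a draw from $\mathbb S_{m,\Sigma}$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.1

We may assume that $\epsilon_n<1$. Reserve $\lceil\eta n_k\rceil$ observations of study $k$, and compute from them the sine-transformed Kendall matrix $\widehat S^{(k)}$. Put $\lambda_k=C\{L_*/(\eta n_k)\}^{1/2}$. By Hoeffding's inequality for U-statistics, as in Liu et al. (2012), with probability at least $1-C/n$,

$$\|\widehat S^{(k)}-\Sigma^{(k)}\|_{\max}\le\lambda_k\quad\text{for all }k.$$

Choose any tuple $(\widehat\Sigma^{(k)})\in\mathbb G(s,h)$ satisfying these same inequalities, and use identity matrices if none exists. We make no computational claim for this choice. Work on the event above, and let hats denote quantities built from the chosen tuple.

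Put $E_k=\widehat\Sigma^{(k)}-\Sigma^{(k)}$, so that $\|E_k\|_{\max}\le2\lambda_k$. The matrix $F=\Omega-\widehat\Omega=\Omega E_0\widehat\Omega$ has at most $2ps$ nonzero entries, and

$$\|F\|_F\le\kappa^2\|E_0\|_F,\qquad\langle E_0,F\rangle\ge\kappa^{-2}\|E_0\|_F^2 .$$

As $\langle E_0,F\rangle\le2\lambda_0\sqrt{2ps}\,\|F\|_F$, we get $\|E_0\|_F^2\le Cps\lambda_0^2$. This is the bound needed when $K=0$.

For $K\ge1$, let study 1 be the largest auxiliary study. From $\Sigma^{(1)}=\Sigma+\Sigma\Delta^{(1)}$,

$$\begin{aligned}\langle E_0,F\rangle&=\langle E_1,F\rangle+\langle\Delta^{(1)},E_0\widehat\Omega\rangle-\langle\widehat\Delta^{(1)},E_0\Omega\rangle\\&\le C\sqrt{ps}\,\lambda_1\|E_0\|_F+C\min\{\sqrt p\,h\|E_0\|_F,\ ph\lambda_0\}.\end{aligned}$$

Hence $\|E_0\|_F^2\le CL_*pr/\eta$. For $k\ge1$, the identity $E_k=E_0(I+\widehat\Delta^{(k)})+\Sigma(\widehat\Delta^{(k)}-\Delta^{(k)})$ gives

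$$\kappa^{-1}\|E_k\|_F^2\le\langle\Omega E_k,E_k\rangle\le C\|E_0\|_F\|E_k\|_F+C\min\{\sqrt p\,h\|E_k\|_F,\ ph\lambda_k\}.$$

So $\|E_k\|_F^2\le CL_*pr/\eta$ as well.

Condition on the reserved data and apply Theorem 4.1 independently to the rest of each study. The reference law does not depend on the reserved data. Summing the $K+1$ bounds therefore proves Theorem 4.2.

The first inequality of Corollary 4.1 holds because the Gaussian model is a submodel. For the second, we use the usual Hunt–Stein argument. Replace each standardized column $u$ by $e^{\alpha}u+\alpha'1$, with independent $\alpha\sim\mathrm{Unif}[-t,t]$ and $\alpha'\sim\mathrm{Unif}[-t',t']$. Let $t'\to\infty$ and then $t\to\infty$.

The resulting law approaches, in total variation, a mixture of Gaussian models with the same correlation matrices. The convergence is uniform in those matrices. Thus standardized samples attain the Gaussian minimax risk in the limit, and Theorem 4.2 gives the claim. ∎

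### A.4 Proof of Theorem 4.3

Let $q=\lfloor p/2\rfloor\ge n^3L$ and $\rho^2=nL/q\le n^{-2}$. If $p$ is odd, the last variable is independent of the others and is ignored. Put $v_n=\mathbb E\|T-\mathbb ET\|^2$. This is the sum of the variances of the normal order statistics, minus one. It is of order $\log\log n$ (Bobkov and Ledoux, 2019), so $v_n\to\infty$.

**The family.** Draw independent uniform parents $\sigma(k)\in\{1,\dots,q\}$ and signs $\iota_k\in\{\pm1\}$ for $k\le q$. Let the first $q$ latent columns be independent standard Gaussian vectors, and put

$$Z_{q+k}=(\iota_k\rho Z_{\sigma(k)}+G_k)/\sqrt{1+\rho^2},$$

with independent standard Gaussian $G_k$. The graph is a union of stars.

With probability tending to one, every star has at most $L$ leaves. Let $\mathcal F$ consist of the corresponding correlation matrices. Each edge entry of $\Omega$ is $O(\rho)$ and each diagonal entry is $1+O(L\rho^2)$, which gives the stated bounds.

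For a standardized $m\times p$ matrix $U$, write $U',U''$ for its first two blocks of $q$ columns. Define

$$\Psi=\sum_{k\le q}\iota_k\langle U_{\sigma(k)},U_{q+k}\rangle,\qquad\mathcal B_\Sigma=\Big\{\Psi\ge q\rho\Big(1-\frac{v_n}{4n}\Big),\ \ \|U'^\top U''\|_F^2\le\frac{Lq^2}n\Big\}.$$

We will use twice that

$$(q\rho v_n/n)^2=v_n^2\,Lq/n\gg Lq/n. \tag{A.7}$$

**Gaussian samples lie in $\mathcal B_\Sigma$.** Each summand of $\Psi$ is a sample correlation with population value $\rho_1=\rho/\sqrt{1+\rho^2}$. Expand $x/\|x\|$ in Hermite polynomials on $\mathbb R^{m-1}$. The mean of a summand is then a power series in $\rho_1$ with nonnegative coefficients. Its linear coefficient is $(\mathbb E\chi_{m-1})^2/(m-1)\ge1-1/(m-1)$, where $\chi_{m-1}$ is a chi variable. So $\mathbb E\Psi\ge q\rho(1-C/n)$.

Each summand has variance $O(1/n)$ and different stars are independent. Hence $\operatorname{Var}\Psi\le CLq/n$. Also $\mathbb E\|U'^\top U''\|_F^2\le q^2/(m-1)+q$. By (A.7) and the inequalities of Chebyshev and Markov, $\mathbb S_{m,\Sigma}(\mathcal B_\Sigma)\to1$ uniformly on $\mathcal F$.

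**Rank-based outputs do not.** Center the latent columns. Reveal $Z'=(Z_1,\dots,Z_q)$ and the ranks $R_k$ of each $Z_{q+k}$. With probability tending to one,

$$\max_j\|Z_j\|^2\le2n,\qquad\max_{j\ne j'}|\langle Z_j,Z_{j'}\rangle|\le C\sqrt{nL},\qquad\|Z'\|\le\sqrt q+2\sqrt n,$$

where $j,j'\le q$. Fix such a $Z'$. For $G$ standard Gaussian in $\mathbb H$, put

$$\ell_j^\pm(R)=\mathbb E\big[e^{\pm\rho\langle Z_j,G\rangle-\rho^2\|Z_j\|^2/2}\,\big|\,\Pi_G=R\big],\qquad\bar\ell=\frac1{2q}\sum_{j,\pm}\ell_j^\pm,\qquad D_j=\frac{\ell_j^+-\ell_j^-}2 .$$

Since $\cosh\ge1$, we have $\bar\ell\ge e^{-1/n}$. Since $\|G\|$ is independent of $\Pi_G$ and $|\sinh x|\le|x|e^{|x|}$, we also have $\ell_j^\pm\le C$ and $\|D\|^2\le C\rho^2qn$.

The $R_k$ are independent, with density $\bar\ell$ relative to the uniform law. Under the posterior, the pairs $(\sigma(k),\iota_k)$ are independent, with probabilities $\ell_j^\pm(R_k)/(2q\bar\ell(R_k))\le C/q$. The posterior mean of the vector $(\iota_k1\{\sigma(k)=j\})_{j\le q}$ is

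$$w_k=\frac{D(R_k)}{q\,\bar\ell(R_k)},\qquad\|w_k\|^2\le C\rho^2n/q .$$

Write $D_j=\mathbb E[\rho\langle Z_j,G\rangle+\psi_j(G)\mid\Pi_G]$, where

$$\psi_j(G)=e^{-\rho^2\|Z_j\|^2/2}\sinh(\rho\langle Z_j,G\rangle)-\rho\langle Z_j,G\rangle .$$

A Gaussian integral gives $\mathbb E\psi_j\psi_{j'}=\sinh t-t$ with $t=\rho^2\langle Z_j,Z_{j'}\rangle$. This matrix has absolute row sums at most $C\rho^6\{q(nL)^{3/2}+n^3\}\le C\rho^2q/n^2$.

Also, $\mathbb E[G\mid\Pi_G]$ has covariance $\lambda^2I$ on $\mathbb H$, where $\lambda^2=1-v_n/(n-1)$. For every unit vector $x$, under uniform ranks,

$$\{\mathbb E\langle D,x\rangle^2\}^{1/2}\le\rho\lambda\|Z'\|+C\rho\sqrt q/n\le\rho\sqrt q\,(\lambda+C/n).$$

Let $W=(w_1,\dots,w_q)$. It follows that $\|\mathbb EWW^\top\|\le\rho^2(\lambda+C/n)^2$. By the matrix Chernoff inequality (Tropp, 2012), for $t\le1$, $\|WW^\top\|$ exceeds this bound by a factor $1+t$ with probability at most $q\exp(-ct^2q/n)$. Taking $t=C/n$ gives $\|W\|\le\rho(\lambda+C/n)$ with probability tending to one.

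Let $U$ be any randomized function of the revealed data. On that event, given the data and $U$, the posterior mean and variance of $\Psi$ satisfy

$$\mathbb E\Psi=\langle U'',U'W\rangle\le q\rho\Big(1-\frac{v_n}{2n}+\frac Cn\Big),\qquad\operatorname{Var}\Psi\le\frac Cq\|U'^\top U''\|_F^2 .$$

By (A.7), the prior average of $\mathbb P(U\in\mathcal B_\Sigma)$ tends to zero, uniformly over rank-based kernels. The same holds after conditioning the prior on $\mathcal F$.

**Reduction to ranks.** We use Ramsey's theorem, in the manner of Moran, Snir and Manber (1985). Fix $n,p$, a kernel $\mathsf K$ and $\alpha>0$. Write the uncentered latent entries as $\delta(k_{ij}+u_{ij})$, with $k_{ij}\in\mathbb Z$ and $u_{ij}\in[0,1)$.

Choose $\delta$ small and then $N$ large. Up to total variation error $\alpha$, for every $\Sigma\in\mathcal F$, the array $u$ is uniform and independent of $k$, the entries of each column of $k$ are distinct, and $|k_{ij}|\le N$.

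Color the $np$-element subsets of $\mathbb N$ as follows. Split a subset, in increasing order, into $p$ blocks of length $n$. For each rank pattern, arrange block $j$ in column $j$ according to that pattern, obtaining a matrix $t$. Record all values $\mathbb E_u\mathsf K(t+u,\mathcal B_\Sigma)$, for uniform $u$ and $\Sigma\in\mathcal F$, rounded to multiples of $\alpha$. There are finitely many colors, so there is an infinite homogeneous set.

Choose numbers $t_{j,k}$ in that set, for $j\le p$ and $|k|\le N$, increasing lexicographically in $(j,k)$. Define $g_j(\delta(k+u))=t_{j,k}+u$ and extend $g_j$ to a strictly increasing function on $\mathbb R$.

For these margins, the probability that $\mathsf K$ outputs a point of $\mathcal B_\Sigma$ is within $C\alpha$ of the corresponding probability for one rank-based kernel, simultaneously for all $\Sigma\in\mathcal F$. Letting $\alpha\to0$ proves the theorem. Auxiliary samples with a fixed known law only provide extra randomization. ∎

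### A.5 Proofs of Proposition 3.1 and the useful lemmas

**Proof of Proposition 3.1.** By Rényi's representation, the uncentered order statistics have the law of $T_i^*=\psi(X_i)$, where

$$\psi(x)=\Phi^{-1}(1-e^{-x}),\qquad X_i=\sum_{k=i}^n\mathcal E_k/k,$$

and the $\mathcal E_k$ are independent standard exponentials. The derivative $\psi'$ is the Mills ratio evaluated at $\psi$. Hence $\psi'$ and $\psi''$ are bounded on $[1/2,\infty)$.

Put $x_i=\mathbb EX_i$, and note that $x_i\ge\log2$ for $i\le\lceil n/2\rceil$. By Bernstein's inequality, with probability at least $1-(np)^{-4}$, for all $i\le k$,

$$|X_i-x_i|\le CL/\sqrt i,\qquad|X_i-X_k-x_i+x_k|\le CL\sqrt{k-i}/i .$$

Let $y_i=\psi(X_i)-\psi(x_i)$. For $i\le k\le\min(2i,\lceil n/2\rceil)$, we obtain $|y_i|\le CL/\sqrt i$ and

$$|y_i-y_k|\le C|X_i-X_k-x_i+x_k|+C|x_i-x_k||X_k-x_k|\le CL\sqrt{k-i}/i .$$

On each block $[2^u,2^{u+1})$ of the upper half, expand $y$ in indicators of dyadic subintervals, truncated at $\lceil n/2\rceil$. The whole block has coefficient $y_{2^u}$. A subinterval $I$ with parent $I'$ has coefficient $y_{\min I}-y_{\min I'}$. At scale $2^w$ the coefficient is at most $c_I=CL2^{w/2-u}$ in absolute value, and there are at most $2^{u-w}$ intervals.

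Treat the lower half symmetrically. Then $T^*=\mu+\sum_I\alpha_I1_I$ for a deterministic vector $\mu$, where

$$|\alpha_I|\le c_I,\qquad N:=\sum_Ic_I\|1_I\|\le CL^3 .$$

The matrix $B_0=N\sum_Ic_I1_I1_I^\top/\|1_I\|$ has trace $N^2$. By Cauchy–Schwarz, $\langle T^*-\mu,x\rangle^2\le x^\top B_0x$ for all $x$.

Let $a$ be $\mu$ centered and normalized. Let $B$ be the compression of $B_0+I/n$ to $\mathbb H\cap a^\perp$. Then $T^\top B^{-1}T\le1$. Finally, $\|T\|-2N\le\langle T,a\rangle\le\|T\|$, and $\|T\|^2$ is chi-squared with $n-1$ degrees of freedom. ∎

**Proof of Lemma A.1.** We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Let $\sigma^2$ be half the smallest eigenvalue of $\Omega'^{-1}$. Then $\mu=\int\mu_y\,\pi(dy)$, where $\mu_y$ has density proportional to

$$\prod_j\exp\{-\|z_j-y_j\|^2/(2\sigma^2)-W(z_j)\}\,1\{\Pi_jz_j\in\mathcal K\}.$$

The density of $\pi$ is proportional to that of $P_{\Omega'^{-1}-\sigma^2I}$ times the integral of this expression over $z$. By Prékopa's theorem, $\pi$ is $c$-strongly log-concave.

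Multiply the $j$-th factor of $\mu_y$ by $\exp\{-\frac12(\Pi_jz_j)^\top B^{-1}\Pi_jz_j\}$, which lies in $[e^{-9/2},1]$ on its support. The new potential has Hessian at least $c\mathsf A_j^{-1}$. By bounded perturbation and tensorization, $\mu_y$ satisfies the claimed LSI, uniformly in $y$.

Put $\bar f(y)=\int f\,d\mu_y$ and $\nu_y=f\mu_y/\bar f(y)$. The chain rule gives

$$\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\bar f\pi\|\pi)+\int\mathrm{KL}(\nu_y\|\mu_y)\,\bar f\,d\pi .$$

The vector $\sigma^2\nabla\log\bar f(y)$ is the difference between the means of $\nu_y$ and $\mu_y$. Its squared length is at most $2\sigma^2\mathrm{KL}(\nu_y\|\mu_y)$, by the Euclidean transport inequality for $\mu_y$. The LSI for $\pi$ thus bounds the first term by $C$ times the second. The LSI for $\mu_y$ bounds the second term as required. The coupling follows from the Otto–Villani theorem after a linear change of coordinates. ∎

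**Proof of Lemma A.2(a).** We reduce the spectral norm to indicator vectors, an idea used by Bilu and Linial (2006). A nonnegative vector $x$ with $\|x\|\le1$ equals $\int_0^11_{\{x>t\}}dt$, and $|\{i:x_i>t\}|\le\min(n,t^{-2})$. Applying this to positive and negative parts gives

$$\Lambda_J\le CL^2\max_{\emptyset\ne S\subset\{1,\dots,n\}}\frac1{|S|}\sum_{j\in J}\alpha_j(S),\qquad\alpha_j(S)=1_S^\top\mathsf A(Oe_j)1_S .$$

Each $\alpha_j(S)$ has the law of $1_{S'}^\top\mathsf A1_{S'}$ for a uniform subset $S'$ of size $|S|$. Since $\mathsf A1_n=0$, its mean is at most $\tau|S|/(n-1)$.

The coordinates of $1_{S'}$ are negatively associated (Joag-Dev and Proschan, 1983). For a unit vector $w\in\mathbb H$, apply Hoeffding's lemma to the positive and negative parts of $w$, and combine by Cauchy–Schwarz. This gives $\mathbb Ee^{t\langle w,1_{S'}\rangle}\le e^{t^2/4}$, and hence $\mathbb Ee^{\langle w,1_{S'}\rangle^2/2}\le\sqrt2$.

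Jensen's inequality over the eigenvectors of $\mathsf A$ yields $\mathbb Ee^{\alpha_j(S)/(2\tau)}\le\sqrt2$. Splitting at $\alpha_j(S)=8\tau L$, we obtain

$$\mathbb Ee^{\alpha_j(S)/(8\tau L)}\le1+\frac{\mathbb E\alpha_j(S)}{4\tau L}+\sqrt2e^{-2L}\le e^{C|S|/n}.$$

We now use the Brascamp–Lieb inequality on the rotation group (Barthe, Cordero-Erausquin, Ledoux and Maurey, 2011, Proposition 9 of the arXiv version). If $\sum_{j\in J}e_je_j^\top\preceq C_1I$, then for all $f_j\ge0$,

$$\mathbb E\prod_{j\in J}f_j(Oe_j)^{1/(2C_1)}\le\prod_{j\in J}\{\mathbb Ef_j(Oe_j)\}^{1/(2C_1)}.$$

As $|J|\le n$, this gives $\mathbb E\exp\{\sum_j\alpha_j(S)/(16C_1\tau L)\}\le e^{C|S|}$. There are at most $n^k$ sets of size $k$. A union bound gives $\mathbb P\{\Lambda_J>C\tau L^3(L+t)\}\le e^{-t}$ for all $t\ge0$, which proves (a). ∎

**Proof of Lemma A.2(b).** We decouple by a random subset, as in Bourgain and Tzafriri (1987). Let $(e_k^*)_{k\in J}$ be the dual basis in the span of $(e_k)_{k\in J}$. Let $u_j^\perp$ be the component of $u_j$ orthogonal to that span. For a uniformly random subset $S\subset J$, put

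$$w_j^S=u_j^\perp+2\sum_{k\in J\setminus S}\langle u_j,e_k\rangle e_k^* .$$

Regularity gives $\|w_j^S\|\le C$, and $w_j^S\perp e_k$ for all $k\in S$. Since $u_j\perp e_j$, we have $u_j=2\mathbb E_S[1\{j\in S\}w_j^S]$. Therefore

$$\Big(\sum_{j\in J}u_j^\top\bar{\mathsf A}_ju_j\Big)^{1/2}\le2\mathbb E_SF_S,\qquad F_S^2=\sum_{j\in S}\|\mathsf A(Oe_j)^{1/2}Ow_j^S\|^2 .$$

Condition on $(Oe_j)_{j\in S}$. The matrices $\mathsf A(Oe_j)$, $j\in S$, are then fixed. The remaining randomness is a Haar rotation in dimension at least $n/2$, so $\mathbb EF_S^2\le C\tau|J|/n$.

As a function of that rotation, $F_S$ is $C\Lambda_S^{1/2}$-Lipschitz in Frobenius norm. Indeed, for every matrix $Q$,

$$\sum_{j\in S}\|\mathsf A(Oe_j)^{1/2}Qw_j^S\|^2\le C\sum_{j\in S}\|\mathsf A(Oe_j)^{1/2}Q\|_F^2\le C\Lambda_S\|Q\|_F^2 .$$

A 1-Lipschitz function on $SO(k)$ exceeds its mean by $t$ with probability at most $e^{-ckt^2}$ (Meckes, 2019, Chapter 5). Hence

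$$F_S\le C(\tau|J|/n)^{1/2}+C(\Lambda_S/n)^{1/2}\zeta_S,\qquad\zeta_S\ge0,\quad\mathbb Ee^{\zeta_S^2}\le2 .$$

Use $\Lambda_S\le\Lambda_J$, take $\zeta=\mathbb E_S\zeta_S$, and apply Jensen's inequality. ∎

**Proof of Lemma A.3.** By (A.1), $\|v\|_F^2\le V:=C\tau\beta$. Put $\phi(t)=\log\mathbb Ee^{t\langle v,v'\rangle}$ for $0\le t\le\gamma$. We bound $\phi'(t)$ in terms of itself.

Under $\mathbb P_0$, let $\omega=(O,v,b)$ and $\omega'=(O',v',b')$ be independent copies. Let $X$ be an independent standard Gaussian matrix in $\mathbb H^p$. Define $\mathbb P_t$ by

$$\frac{d\mathbb P_t}{d\mathbb P_0}=\ell_\omega(X)\,\ell_{\omega'}(X)\,e^{-\phi(t)},\qquad\ell_\omega(X)=e^{\sqrt t\langle v,X\rangle-t\|v\|_F^2/2}.$$

Integrating out $X$ shows that $(\omega,\omega')$ has density $e^{t\langle v,v'\rangle-\phi(t)}$. Given $X$, the variables $\omega$ and $\omega'$ are independent and identically distributed. With $\widehat v=\mathbb E_t[v\mid X]$, we therefore have

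$$\phi'(t)=\mathbb E_t\langle v,v'\rangle=\mathbb E_t\|\widehat v\|_F^2 .$$

In particular $\phi\ge0$. Consequently,

$$\mathrm{KL}\big(\mathbb P_t^{\omega,\omega'}\,\|\,\mathbb P_0^{\omega,\omega'}\big)=t\phi'(t)-\phi(t)\le\gamma\phi'(t),\qquad\mathbb E_0\Big(\frac{d\mathbb P_t}{d\mathbb P_0}\Big)^2\le e^{6\gamma V}. \tag{A.8}$$

Let $u_j=u_j(X)\perp e_j$ be a unit vector with $\widehat v_j\in\operatorname{span}(e_j,u_j)$. By (A.1) and conditional Cauchy–Schwarz,

$$\|\widehat v_j\|^2\le C\,\mathbb E_t[b_j^2\mid X]\,\big\{\mathbb E_t[u_j^\top\bar{\mathsf A}_ju_j\mid X]+\tau^2/n\big\}.$$

Under both measures, form a random set $J$ by including each $j$ independently with probability $b_j'^2$. Given $X$, this set is independent of $\omega$ and contains $j$ with probability $\mathbb E_t[b_j^2\mid X]$. Hence

$$\phi'(t)\le C\,\mathbb E_t\sum_{j\in J}u_j^\top\bar{\mathsf A}_ju_j+C\tau^2\beta/n. \tag{A.9}$$

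The sum is at most $p\tau$, so events of probability $O((np)^{-3})$ can be discarded. By Chernoff's bound, $|J|\le C(\beta+L)\le c_1n/L$ outside such an event. Replace $J$ by the empty set when this bound fails.

Under $\mathbb P_0$, the rotation $O$ is Haar and independent of $(X,J)$, so Lemma A.2 applies conditionally. Cauchy–Schwarz and the second bound in (A.8) give

$$\mathbb P_t(\zeta^2>6\gamma V+6L)\le2(np)^{-3}.$$

The pair $(O,J)$ is obtained from $(\omega,\omega')$ by the same kernel under both measures. The entropy variational inequality, Lemma A.2(a) and the first bound in (A.8) give

$$\mathbb E_t\Lambda_J\le C\tau L^4\{1+\gamma\phi'(t)\}.$$

Inserting these bounds and Lemma A.2(b) into (A.9), we find

$$\phi'(t)\le\frac{C\tau^2L^4\gamma\beta}{n}\{1+\gamma\phi'(t)\}\le\frac{C\delta}\gamma+C\delta\,\phi'(t).$$

For small $\delta$, this implies $\phi'(t)\le C\delta/\gamma$. Integrate over $[0,\gamma]$. ∎

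**Proof of Lemma A.4.** Right multiplication by $\Sigma'^{-1/2}$ commutes with all the operations involved, so assume that $\Sigma'=I$. Consider an $SO(\nu)$-invariant element of the $k$-th Wiener chaos of a $\nu\times p$ standard Gaussian matrix, with $k\ge1$ and $\nu\ge3$. Identify it with a symmetric tensor $F\in(\mathbb R^\nu\otimes\mathbb R^p)^{\otimes k}$, normalized so that $\|F\|=1$.

Let $E_{ij}$ be the sum, over the $k$ tensor factors, of the matrix unit $\mathsf e_{ij}$ acting on $\mathbb R^\nu$. The operators $N_i=E_{ii}$ commute. Their joint spectral law at $F$ is exchangeable, and $\sum_iN_i=k$. Integrating out row 1 projects $F$ onto $\{N_1=0\}$.

Put $x=\mathbb EN_1^2$ and $y=\mathbb EN_1N_2$. Exchangeability gives $\mathbb EN_1=k/\nu$ and $y\le k^2/\nu^2$.

Invariance under rotations of the first two rows gives $E_{12}F=E_{21}F$. Rotation by $\pi/4$ conjugates $N_1-N_2$ to $E_{12}+E_{21}$, up to sign. Thus

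$$2(x-y)=\|(N_1-N_2)F\|^2=4\|E_{12}F\|^2 .$$

Summing the inequality $\mathsf e_{21}\otimes\mathsf e_{12}+\mathsf e_{12}\otimes\mathsf e_{21}\preceq\mathsf e_{11}\otimes\mathsf e_{22}+\mathsf e_{22}\otimes\mathsf e_{11}$ over pairs of factors gives $E_{21}E_{12}\preceq N_2+N_1N_2$. Hence $x\le3y+2k/\nu$. By Cauchy–Schwarz,

$$\mathbb P(N_1>0)\ge\frac{(k/\nu)^2}{x}\ge\frac{k}{3k+2\nu}.$$

After one row is integrated out, the result lies in the same chaos and is $SO(\nu-1)$-invariant. Repeating this at least $\eta n$ times multiplies the squared norm by at most

$$\exp\Big(-\frac{\eta nk}{3k+2n}\Big)\le e^{-\eta k/5}+e^{-\eta n/5}.$$

The chaos components of $f$ are invariant and remain orthogonal after conditioning. The operator $\mathsf T_\theta$ multiplies the $k$-th component by $e^{-\theta k}$. Summing over $k$ completes the proof. ∎
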